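# The Largest Spectral Shift due to Permutations of the Diagonal of a Gaussian Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw one $N\times N$ matrix from the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$), and try every permutation of its first $t$ diagonal elements. Weyl's rule allows up to $t$ levels to cross a given energy. We determine, in probability as $N\to\infty$, how many can actually be made to cross. At a fixed bulk energy with semicircle density $\rho$ the answer is zero for $t\ll\sqrt N$, and is asymptotic to $K=(3\rho^2t^2/\beta^2N)^{1/3}$ for $t\gg\sqrt N$. For $t\ge N^{1/2+\varepsilon}$, the value of $K$ at the band centre is asymptotically the best interlacing constant for the whole spectrum. For $t\gg\sqrt N$ we also find all shapes that the spectral shift function can take on the scale $K$, and count the permutations that produce each shape. A shift of at least $r$ occurs for a fraction $(1-r^3/K^3)^{(1+o(1))t/2}$ of the permutations, provided that $r\to\infty$, $r\ge(t/N)\log^{13}N$ and $\lim r/K<1$. In the same range, replacing the diagonal elements by new random ones gives a Gaussian tail.

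## 1 Introduction

The classical estimates for the change of a spectrum under a perturbation, such as Weyl's interlacing rule [1] and the Hoffman–Wielandt inequality [2], hold for every pair of Hermitian matrices. Dietz, Schanz, Smilansky and Weidenmüller [3] asked for the typical change when the matrix is random, and measured it by Krein's spectral shift. One of their perturbations permutes $t$ diagonal elements. It imitates the exchange of edge lengths in a quantum graph [4], by which many spectra are obtained from one set of cables. Perturbation theory and simulations gave level displacements of order $\sqrt{t/N}$ mean spacings, far below Weyl's bound.

Whoever holds the cables may also choose the permutation. This suggests a question which does not seem to have been asked. *Given one typical matrix, how different can its $t!$ rearranged spectra be, and how many of them are very different?*

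Earlier work treats perturbations chosen independently of the matrix. This is so for the level shifts due to a local perturbation [5], for one-parameter deformations of a fixed Wigner matrix [6], and for bounds on matrix elements between eigenvectors [7]. Each permuted matrix belongs to the original ensemble, so a permutation fixed in advance gives only a small shift, of order at most $\log N$ for the unitary ensemble [8]. These statements do not control $t!$ permutations at once. For the largest shift, Weyl's rule gives the bound $t$. Spectral rigidity gives $O((Nt)^{1/3})$ when combined with the Hoffman–Wielandt inequality, and $O(\sqrt{N\log N})$ when combined with the norm of the perturbation. We show that the true order for $t\gg\sqrt N$ is $(t^2/N)^{1/3}$, and we find the constant.

The rest of this introduction defines the perturbations, states the results and lists the facts taken from the literature.

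### 1.1 The matrices and the two processes

Let $H$ be an $N\times N$ Hermitian matrix with real, complex or quaternion elements ($\beta=1,2,4$) and density proportional to $\exp(-\beta N\operatorname{tr}H^2)$. For $\beta=4$ there are $N$ eigenvalues, each Kramers pair being counted once, and $\operatorname{tr}$ is the real part of the trace. The diagonal elements $h_\mu=H_{\mu\mu}$ are independent centred Gaussians of variance $(2\beta N)^{-1}$. The eigenvalues $\lambda_1\le\dots\le\lambda_N$ have the limiting density $\rho(\lambda)=\frac2\pi\sqrt{1-\lambda^2}$ on $[-1,1]$.

We write $\mathcal N_Y(x)$ for the number of eigenvalues of $Y$ that do not exceed $x$. The operator, Hilbert–Schmidt and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_2$ and $|\cdot|$. Hermitian matrices carry the real scalar product $(X,Y)=\operatorname{tr}XY$. Throughout, $2\le t\le N$, $\tau=t/N$ and $N\to\infty$. We study the first two processes of [3].

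*(i) Permutation.* For a permutation $\sigma$ of $\{1,\dots,t\}$ put
$$H^\sigma=H+\sum_{\mu\le t}(h_{\sigma(\mu)}-h_\mu)\,|\mu\rangle\langle\mu|,\qquad \Delta^\sigma=\mathcal N_{H^\sigma}-\mathcal N_H .$$
All results below hold whether $\sigma$ ranges over all permutations or, as in [3], over those without fixed points.

*(ii) Random replacement.* Here $h_1,\dots,h_t$ are replaced by independent copies. The spectral shift is denoted by $\tilde\Delta$.

The symbol $\mathbf P$ denotes probability over a uniformly chosen $\sigma$, or over the new elements, **with $H$ held fixed**. The phrases "in probability" and "with high probability" (tending to one) refer to $H$.

### 1.2 Measures for the extreme spectral variation

**The largest shift.** Fix $E\in(-1,1)$ and define
$$K=K(E)=\left(\frac{3\rho(E)^2\,t^2}{\beta^2N}\right)^{1/3}.$$

**Theorem 1.**

(a) *If $t/\sqrt N\to0$, then with high probability $\Delta^\sigma(E)=0$ for every $\sigma$.*

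(b) *If $t/\sqrt N\to\infty$, then $\max_\sigma\Delta^\sigma(E)/K\to1$ and $\min_\sigma\Delta^\sigma(E)/K\to-1$ in probability.*

(c) *If $t\ge N^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then in probability*
$$\max_\sigma\sup_{\lambda\in\mathbb R}|\Delta^\sigma(\lambda)|=(1+o(1))\left(\frac{12\,t^2}{\pi^2\beta^2N}\right)^{1/3}.$$

The left side in (c) is the least $k$ such that $\lambda_{n-k}\le\lambda_n(H^\sigma)\le\lambda_{n+k}$ for all $\sigma$, whenever the indices make sense.

The constant has a simple origin. Carrying $k$ levels across $E$ requires a total squared displacement of about $k^3/3$, in units of the spacing $1/N\rho$. The rearranged diagonal has squared norm about $t/2\beta N$, and we shall see that at most a fraction $2t/\beta N^2$ of it can act near $E$. Equating the two quantities gives $k=K$.

**The shape of the shift.** Let $r=r_N$ satisfy
$$r\to\infty,\qquad r\ge\tau\log^{13}N,\qquad (r/K)^3\to\theta\in[0,1].\tag{1}$$
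These conditions imply $t/\sqrt N\to\infty$. Conversely, if $t/\sqrt N\to\infty$, they hold for $r=K$. With $\rho=\rho(E)$, define
$$\xi^\sigma(x)=\frac1r\,\Delta^\sigma\Big(E+\frac{rx}{N\rho}\Big).$$
We regard $\xi^\sigma$ as an element of $L^1_{\rm loc}(\mathbb R)$, with the metric $\sum_{j\ge1}2^{-j}\min(1,\int_{-j}^j|\xi-\xi'|)$.

Call $\xi$ *admissible* if $x+\xi(x)$ is nondecreasing, and take such functions right-continuous. Put
$$J(\xi)=3\int_{\mathbb R}\xi(x)^2\,dx$$
for admissible $\xi$, and $J(\xi)=\infty$ otherwise. This is a local version of the second moment $M_2$ of [3]. An admissible function falls with slope at most one, so
$$|\xi(x\pm)|^3\le J(\xi)\quad\text{for all }x.\tag{2}$$
By Helly's theorem and Fatou's lemma, the sets $\{J\le b\}$ are compact.

**Theorem 2.** *Let $t/\sqrt N\to\infty$ and $r=K$. The set of all functions $\xi^\sigma$ converges in probability to $\{\xi:J(\xi)\le1\}$ in the Hausdorff distance.*

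**The number of permutations with a given shift.** Put
$$s=t\,\frac{r^3}{K^3}=\frac{\beta^2r^3}{3\rho^2\tau},\qquad \psi(b)=-\frac{\log(1-\theta b)}{2\theta}.\tag{3}$$
Here $\psi(b)=b/2$ if $\theta=0$, and $\psi(b)=\infty$ if $b=\infty$ or $\theta b\ge1$.

**Theorem 3.** *Assume (1). If $F\subset L^1_{\rm loc}$ is closed and $c<\inf_F\psi(J)$, then $\mathbf P(\xi^\sigma\in F)\le e^{-cs}$ with high probability. If $O$ is open and $c>\inf_O\psi(J)$, then $\mathbf P(\xi^\sigma\in O)\ge e^{-cs}$ with high probability.*

In [3] the moments of the two processes differ only by constant factors. Their tails differ in kind.

**Theorem 4.** *Assume (1) with $\theta<1$. Then, in probability,*
$$\log\mathbf P\big(\Delta^\sigma(E)\ge r\big)=(1+o(1))\,\frac t2\log\Big(1-\frac{r^3}{K^3}\Big),\tag{4}$$
$$\log\mathbf P\big(\tilde\Delta(E)\ge r\big)=-(1+o(1))\,\frac{\beta r^2}{\rho^2\tau}.\tag{5}$$

### 1.3 Results taken from the literature

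An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. We use Azuma's inequality, Gaussian concentration, Hoeffding's inequality for sampling without replacement [9], and the following five facts.

**(R1)** For every interval $I$, $\ \mathbb E\big(\#\{n:\lambda_n\in I\}-N\int_I\rho\big)^2\le C\log(2+N|I|)$ [10, Theorem 7].

**(R2)** For each $\varepsilon>0$, w.o.p. every $\lambda_n$ lies within $N^{-2/3+\varepsilon}\min(n,N+1-n)^{-1/3}$ of the $n/N$ quantile of $\rho$ [11, Theorem 2.4]. Hence, for each $\varepsilon>0$, w.o.p. $\|H\|<2$ and $\sup_\lambda|\mathcal N_H(\lambda)-N\int_{-\infty}^\lambda\rho|\le N^\varepsilon$.

**(R3)** The points $N\rho(E)(\lambda_n-E)$ converge in law to a stationary, locally finite point process [12].

**(R4)** Let $D_\mu$ be self-adjoint martingale differences of dimension $d$ with $D_\mu\le R$, and let $\Sigma$ be the sum of the conditional expectations of the $D_\mu^2$. The probability that $\lambda_{\max}(\sum D_\mu)\ge u$ and $\|\Sigma\|\le v$ is at most $d\exp(-u^2/(2v+2Ru/3))$ [13, Theorem 1.2].

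**(R5)** The mean squared quadratic Wasserstein distance between the standard normal law and the empirical law of $t\ge3$ independent samples from it is at most $C\log\log t/t$ [14, Corollary 6.14].

## 2 The spectral variation for an arbitrary change of the diagonal

The extreme permutations depend on the eigenvectors and move levels over many spacings, so first-order perturbation theory is not available. We replace it by a congruence, in the spirit of the Birman–Schwinger principle.

### 2.1 A local form of the Hoffman–Wielandt inequality

This subsection is deterministic. Let $A=\operatorname{diag}(x_1,\dots,x_N)$ with $x_1\le\dots\le x_N$, let $n_0=\mathcal N_A(0)$, and let $V$ be Hermitian. For $M\ge1$ define
$$w_n=\min\Big(1,\frac M{|x_n|}\Big),\quad W=\operatorname{diag}(w_n),\quad \Gamma=WA,\quad B=W^{1/2}VW^{1/2}.\tag{6}$$
The eigenvalues $\gamma_n$ of $\Gamma$ are the $x_n$ clipped to $[-M,M]$.

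Sylvester's law of inertia gives $\mathcal N_{A+V}(0)=\mathcal N_{\Gamma+B}(0)$. By the Hoffman–Wielandt inequality, the ordered eigenvalues $\gamma_n'$ of $\Gamma+B$ satisfy $\sum_n(\gamma'_n-\gamma_n)^2\le\|B\|_2^2$. Both facts extend to quaternion matrices through their complex representation. Consequently
$$\mathcal N_{A+V}(0)-n_0\ge k\quad\Longrightarrow\quad\sum_{j=1}^k\gamma_{n_0+j}^2\le\|B\|_2^2.\tag{7}$$
A shift of at most $-k$ gives the same bound with $\gamma_{n_0+1-j}$.

To follow the shift over a whole window, consider a sequence of such data with
$$r\to\infty,\qquad M\to\infty,\qquad (\mathcal N_A(x)-n_0)/r\to x\quad\text{for every }x.\tag{8}$$
Put $\xi_N=(\mathcal N_{A+V}-\mathcal N_A)/r$. For admissible $\xi$, write $\xi_N\rightsquigarrow\xi$ if
$$\xi(x-)\le\liminf\xi_N(x)\le\limsup\xi_N(x)\le\xi(x+)\quad\text{for every }x.$$
Counting functions are monotone, so this implies convergence in $L^1_{\rm loc}$.

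**Lemma 1.** *Assume (8).*

(a) *If $\limsup3\|B\|_2^2/r\le b<\infty$, then along a subsequence $\xi_N\rightsquigarrow\xi$ with $J(\xi)\le b$.*

(b) *Let $\xi$ be admissible with compact support. Put $q(u)=\inf\{x:x+\xi(x)\ge u\}$ and $B_\xi=\operatorname{diag}(q(x_n)-x_n)$. Then $3\|B_\xi\|_2^2/r\to J(\xi)$. If $\|B-B_\xi\|_2^2=o(r)$, then $\xi_N\rightsquigarrow\xi$.*

*Proof.* For Hermitian $Y,Z$ and $\varepsilon>0$, the Hoffman–Wielandt inequality gives
$$\mathcal N_{Y+Z}(x)\le\mathcal N_Y(x+\varepsilon)+\|Z\|_2^2/\varepsilon^2.\tag{9}$$
Fix $x$ and let $M>2|x|$. Let $R$ be the positive diagonal matrix with $R_{nn}=1$ if $|x_n|\le M$, and $R_{nn}^2=(\gamma_n-x)/(\gamma_n-xw_n)$ otherwise. Then $\|R-1\|=O(1/M)$ and
$$RW^{1/2}(A+V-x)W^{1/2}R=\Gamma+RBR-x .$$
Thus $\mathcal N_{A+V}(x)=\mathcal N_{\Gamma+RBR}(x)$. Suppose that $\|B\|_2^2=O(r)$ and $\|B'-B\|_2^2=o(r)$. Then $\|RBR-B'\|_2^2=o(r)$, and (9) yields
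$$\mathcal N_{\Gamma+B'}(x-\varepsilon)-o(r)\le\mathcal N_{A+V}(x)\le\mathcal N_{\Gamma+B'}(x+\varepsilon)+o(r).\tag{10}$$

(a) The functions $(\mathcal N_{\Gamma+B}-n_0)/r$ are nondecreasing, and they are locally bounded by (8) and (9). By Helly's theorem, a subsequence converges to a nondecreasing function $x+\xi(x)$ at its continuity points. Then (10) with $B'=B$ gives $\xi_N\rightsquigarrow\xi$.

Let $I(x)$ be the set of $n$ with $\min(\gamma_n,\gamma_n')\le x<\max(\gamma_n,\gamma'_n)$. Then
$$\frac1r\sum_n(\gamma_n'-\gamma_n)^2=\int_{\mathbb R}\frac2r\sum_{n\in I(x)}|x-\gamma_n|\,dx.\tag{11}$$
The set $I(x)$ labels the $|\mathcal N_{\Gamma+B}(x)-\mathcal N_\Gamma(x)|$ levels $\gamma_n$ nearest to $x$ on one side. By (8), the integrand tends to $2\int_0^{|\xi(x)|}u\,du=\xi(x)^2$ at every continuity point. Fatou's lemma gives $J(\xi)\le b$.

(b) The function $q$ is nondecreasing and equals the identity outside a bounded interval. Moreover $q(u)\le x$ exactly when $u\le x+\xi(x)$. For large $N$, the ordered eigenvalues of $\Gamma+B_\xi$ are therefore $q(\gamma_n)$, and
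$$\mathcal N_{\Gamma+B_\xi}(x)=\mathcal N_\Gamma(x+\xi(x)).$$
For this matrix the left side of (11) is $\|B_\xi\|_2^2/r$, while the integrand is bounded and vanishes outside the support of $\xi$. Dominated convergence proves the first claim. The second follows from (10) with $B'=B_\xi$. ∎

### 2.2 Statistics of the eigenvectors

Write $H=U\Lambda U^*$, where $\Lambda=\operatorname{diag}(\lambda_n)$ and $U$ is Haar distributed and independent of $\Lambda$. The vectors $u_\mu=U^*|\mu\rangle$ form an exchangeable orthonormal basis, and $h_\mu=u_\mu^*\Lambda u_\mu$. With $Y_\mu=Nu_\mu u_\mu^*-1$ we have, for $v\in\mathbb R^t$,
$$U^*\Big(H+\sum_{\mu\le t}v_\mu|\mu\rangle\langle\mu|\Big)U=\Lambda+\frac1N\sum_{\mu\le t}v_\mu+\frac1N\sum_{\mu\le t}v_\mu Y_\mu.\tag{12}$$

Put $\alpha=2/\beta$ and $\ell=\log^2N$. The vector $g=\sqrt{2\beta N}\,(h_1,\dots,h_t)$ is standard Gaussian, and we set $z=g/|g|$. Let $W$ be any diagonal matrix with entries in $(0,1]$ that depends only on $\Lambda$. Define a linear map from $\mathbb R^t$ to the Hermitian matrices by
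$$Lv=\frac1{\sqrt{\alpha t}}\sum_{\mu\le t}v_\mu X_\mu,\qquad X_\mu=W^{1/2}Y_\mu W^{1/2}.$$

**Lemma 2.** *Let $t\ge N^{1/3}$ and $1\le S\le t^{2/5}$, and fix $\varepsilon>0$. With overwhelming probability, uniformly in the choice of $W$, the inequality $\operatorname{tr}W\le S$ implies*
$$\|L\|_2\le CS\ell,\qquad\|L\|\le1+\varepsilon,\qquad\|Lg\|_2\le CS\ell^2 .$$

The second bound controls all diagonal perturbations at once. The third says that the original diagonal, although it depends on the eigenvectors, has little effect.

*Proof.* We work on the event $\{\operatorname{tr}W\le S,\ \|\Lambda\|\le2\}$, which depends only on $\Lambda$.

*Conditional moments.* Let $\mathbb E_\mu$ be the expectation given $\Lambda,u_1,\dots,u_{\mu-1}$. Under it, $u_\mu$ is uniform on the unit sphere in the range of $\Pi=\sum_{\nu\ge\mu}u_\nu u_\nu^*$, which has dimension $m=N-\mu+1$. The squared moduli of its components in that space have the Dirichlet law with all parameters $\beta/2$. Diagonalization and polarization give, for Hermitian $T,T'$,
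$$\operatorname{Cov}_\mu(u_\mu^*Tu_\mu,\,u_\mu^*T'u_\mu)=\frac{\alpha}{m(m+\alpha)}\Big[(T,\Pi T'\Pi)-\frac{(T,\Pi)(T',\Pi)}m\Big].\tag{13}$$
Also $\mathbb E_\mu u_\mu u_\mu^*=\Pi/m$, so that $\mathbb E_\mu Y_\mu=-m^{-1}\sum_{\nu<\mu}Y_\nu$.

By a *coordinate* of a Hermitian matrix $Y$ we mean a real component of one element. It has the form $(T,Y)$ with $T$ of trace norm one. If all coordinates of $Y$ are bounded by $a$, then
$$\|W^{1/2}YW^{1/2}\|_2\le2aS.\tag{14}$$

Let $\eta_\mu$ denote a fixed coordinate of $Y_\mu$. The components of $\sqrt Nu_\mu$ have sub-Gaussian tails. Hence, w.o.p., $|\eta_\mu|\le\ell$ and $|h_\mu|\le\sqrt{\ell/N}$ for all $\mu\le N$ and all coordinates. The numbers $\eta_1,\dots,\eta_N$ are exchangeable and sum to zero. Given their unordered values, Hoeffding's inequality bounds all partial sums by $\ell^{3/2}\sqrt N$ w.o.p. Therefore, w.o.p., whenever $m\ge N/2$,
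$$|\mathbb E_\mu\eta_\mu|\le2\ell^{3/2}N^{-1/2},\qquad\|\mathbb E_\mu X_\mu\|_2\le4S\ell^{3/2}N^{-1/2}=o(1).\tag{15}$$

*First bound.* By (14), w.o.p. $\|X_\mu\|_2\le2S\ell$ for all $\mu$. This gives $\|L\|_2\le CS\ell$.

*Second bound.* We have $LL^*=(\alpha t)^{-1}\sum_{\mu\le t}X_\mu\otimes X_\mu$, an operator on a real space of dimension at most $2N^2$. Fix $p\ge2$ and split the sum into $p$ blocks of at most $k=\lceil t/p\rceil$ terms. By exchangeability it suffices to bound the sum over $\mu\le k$, where $m\ge N(1-1/p)$. By (13) and (15), w.o.p.,
$$\|\mathbb E_\mu X_\mu\otimes X_\mu\|=\sup_{\|T\|_2=1}\mathbb E_\mu(T,X_\mu)^2\le\alpha(1-1/p)^{-2}+o(1).$$
Let $Z_\mu=X_\mu\otimes X_\mu$ if $\|X_\mu\|_2\le2S\ell$, and $Z_\mu=0$ otherwise. For large $N$ we have $0\le Z_\mu\le R:=t^{0.81}$, and $\mathbb E_\mu(Z_\mu-\mathbb E_\mu Z_\mu)^2\le R\,\mathbb E_\mu Z_\mu$. Apply (R4) with $u=t^{0.95}$ and $v=Ct^{1.81}$. It gives, w.o.p.,
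$$\Big\|\sum_{\mu\le k}X_\mu\otimes X_\mu\Big\|\le\alpha k(1-1/p)^{-2}+o(t).$$
Adding the blocks and choosing $p$ large proves the bound.

*Third bound.* By (14), it suffices to show that $|\sum_{\mu\le t}h_\mu\eta_\mu|\le C\ell^2\sqrt\tau$ w.o.p. By exchangeability we may restrict the sum to its first half, where $m\ge N/2$. The mean $\mathbb E_\mu h_\mu=m^{-1}\sum_{\nu\ge\mu}h_\nu$ is w.o.p. at most $\sqrt{\ell/N}$ in modulus. Equation (13) with $T'=\Lambda$ gives $|\operatorname{Cov}_\mu(\eta_\mu,h_\mu)|\le C/N$. With (15) we obtain $|\mathbb E_\mu h_\mu\eta_\mu|\le C\ell^2/N$ w.o.p.

Replace $h_\mu\eta_\mu$ by zero when its modulus exceeds $\ell^{3/2}N^{-1/2}$. W.o.p. this changes no term. By Markov's inequality, the conditional probability of a change is w.o.p. below $N^{-3}$. Since $|h_\mu\eta_\mu|\le2N$, the conditional means then change by $O(N^{-2})$. Azuma's inequality now bounds the sum w.o.p. by $C\ell^2\tau+\ell^2\sqrt\tau$. ∎

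The next lemma shows that a rearrangement attains the bound on $\|L\|$ in any well spread diagonal direction. We write $z^\uparrow$ for the increasing rearrangement of $z$.

**Lemma 3.** *Let $t,S,W$ be as in Lemma 2. Let $T$ be a real diagonal matrix depending only on $\Lambda$, with $\|T\|_2=1$ and $\|T\|\to0$ in probability. Suppose that $WT=T$ and $\operatorname{tr}W\le S$ with high probability. Then there is a rearrangement $z'$ of $z$ with $\|Lz'-T\|_2\to0$ in probability.*

*Proof.* Put $\zeta_\mu=\alpha^{-1/2}(T,Y_\mu)$. With high probability $L^*T=\zeta/\sqrt t$, and $T$ has at most $S$ nonzero entries.

Construct $u_1,u_2$ by the Gram–Schmidt procedure from independent Gaussian vectors $a_1,a_2$ with $\mathbb E|a_\mu(n)|^2=1$. Restricted to the support of $T$, the vectors $a_\mu$ and $\sqrt Nu_\mu-a_\mu$ have norms $O(\sqrt S)$ and $O(\sqrt{S/N})$ in probability. Hence, for $\mu=1,2$,
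$$\zeta_\mu=\alpha^{-1/2}\sum_nT_{nn}\big(|a_\mu(n)|^2-1\big)+O(S/\sqrt N)$$
in probability. The variance of $|a_\mu(n)|^2$ is $\alpha$. By Lyapunov's central limit theorem, $(\zeta_1,\zeta_2)$ converges to a pair of independent standard Gaussians. By exchangeability, the empirical law of $\zeta_1,\dots,\zeta_t$ then converges weakly to the standard normal law, in probability.

Equation (13) gives $\mathbb E\zeta_1^2\le1$. The limit has second moment one, so $\zeta_1^2$ is uniformly integrable. The empirical laws therefore converge in the quadratic Wasserstein distance as well. The same holds for $g$, so $|\zeta^\uparrow-g^\uparrow|=o(\sqrt t)$ in probability.

Let $z'$ be the rearrangement of $z$ that is ordered like $\zeta$. Then $(Lz',T)=z'\cdot L^*T\to1$, while $\|Lz'\|_2\le1+o(1)$ by Lemma 2. Expanding $\|Lz'-T\|_2^2$ finishes the proof. ∎

### 2.3 The choice of scales

Assume (1). In (6) take
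$$x_n=N\rho\,(\lambda_n-E)/r,\qquad M=\log\log N,$$
and put $S=r\ell$. By (R1), the convergence in (8) holds in probability. Again by (R1), the mean number of $x_n$ in $[-y,y]$ is at most $Cry$ for $y\ge1$. It is also at most $N$, so a dyadic sum gives
$$\mathbb E\operatorname{tr}W\le CMr\log N.\tag{16}$$
Thus $\operatorname{tr}W\le S$ with high probability.

Since $r=O(t^{1/3})$, we have $S\le t^{2/5}$ for large $N$. By (1) and (3), $S^2\ell^4=r^2\log^{12}N=o(s)$. Lemma 2 therefore gives, in probability,
$$\|L\|\le1+o(1),\qquad\|L\|_2^2=o(s),\qquad\|Lg\|_2^2=o(s).\tag{17}$$

Suppose that the normalized diagonal $g$ is changed to $g'$, so that $v=(g'-g)/\sqrt{2\beta N}$. In the variable $x$, the last term of (12) is $V=(\rho/r)\sum v_\mu Y_\mu$. The corresponding matrix $B$ satisfies the exact identity
$$\sqrt{3/r}\;B=s^{-1/2}L(g'-g).\tag{18}$$

To prove a statement in probability, it suffices to prove it almost surely along a suitable subsequence of any given subsequence. We may therefore treat (8), (17) and any countable family of further limits in probability as ordinary limits for a fixed sequence of matrices. For (8) one uses rational $x$ and monotonicity. We adopt this convention in Sections 3 and 4.2.

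## 3 Random replacement of diagonal elements

We prove (5). Here $g'$ is an independent standard Gaussian vector. By (12),
$$\tilde\Delta(E)=\mathcal N_{A+V}(\kappa)-n_0,\qquad\kappa=-\frac\rho r\sum_{\mu\le t}v_\mu.$$
Given $H$, the variable $\kappa$ is Gaussian. Its mean is $(\rho/r)\sum_{\mu\le t}h_\mu\to0$, and its variance is $\rho^2\tau/(2\beta r^2)\to0$. For fixed $c>0$ it follows that
$$\log\mathbf P(\kappa\ge c)=-(1+o(1))\,\frac{c^2\beta r^2}{\rho^2\tau},\tag{19}$$
which is of order $s/r$.

By Gaussian concentration and (17), we have $\|Lg'\|_2\le\|L\|_2+s^{1/2}r^{-1/4}$ outside an event of probability at most $\exp(-s/(3\sqrt r))$. This probability is negligible compared with (19). Outside that event, (17) and (18) give $\|B\|_2^2=o(r)$ uniformly. Lemma 1(b) with $\xi=0$ then shows that $(\mathcal N_{A+V}(1\pm\varepsilon)-n_0)/r\to1\pm\varepsilon$ uniformly.

Hence, for large $N$ and outside the negligible event,
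$$\kappa\ge1+\varepsilon\ \Longrightarrow\ \tilde\Delta(E)\ge r\ \Longrightarrow\ \kappa\ge1-\varepsilon.$$
Using (19) and letting $\varepsilon\to0$ proves (5). ∎

## 4 Permutation of diagonal elements

A permutation conserves the trace. The rigid translation $\kappa$ therefore vanishes, and $\xi^\sigma$ is exactly the function $\xi_N$ of Lemma 1.

### 4.1 Counting the rearrangements of a Gaussian vector

Let $\omega$ be uniform on the unit sphere of $\mathbb R^t$ and put $\bar\omega=\mathbb E\,\omega^\uparrow$. We may take $\omega=g/|g|$, and then $\mathbb E|\omega-g/\sqrt t|^2\le C/t$. Applying (R5) to two independent copies gives $\mathbb E|\omega^\uparrow-\bar\omega|^2\le C\log\log t/t$. Thus, with $\delta=\log N/\sqrt t$, the vector $z$ satisfies with high probability
$$|z^\uparrow-\bar\omega|\le\delta,\qquad\max_\mu|z_\mu|\le\delta.\tag{20}$$

Write $z^\sigma=(z_{\sigma(\mu)})_\mu$. In the next lemma $\sigma$ is uniform among all permutations. For a single linear rank statistic and fixed $a$, estimates of this kind go back to Woodworth [15]. We need them for norms, and also for $a\to0$. Conditioning on ranks is a standard device of that subject.

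**Lemma 4.** *Let $z$ be a unit vector satisfying (20). Let $a=a_N\in(0,1)$ be bounded away from one, with $\delta^2=o(a)$.*

(a) *Let $Q$ be a linear map from $\mathbb R^t$ to a Euclidean space, with $\|Q\|\le1+o(1)$ and $\|Q\|_2^2=o(at)$. Then*
$$\mathbf P(|Qz^\sigma|^2\ge a)\le(1-a)^{(1+o(1))t/2}.$$

(b) *For every rearrangement $z'$ of $z$,*
$$\mathbf P(z^\sigma\cdot z'\ge\sqrt a)\ge(1-a)^{(1+o(1))t/2}.$$

*Proof.* The right sides keep their form when $a$ is multiplied by $1+o(1)$.

(a) We may therefore assume $\|Q\|\le1$ and replace $z$ by $\bar\omega$. Put $d=1+\|Q\|_2^2=o(at)$. For a standard Gaussian vector $G$ and an integer $p\ge1$, integration by parts gives
$$\mathbb E|QG|^{2p}\le(d+2p-2)\,\mathbb E|QG|^{2p-2}.$$
The conditional mean of $\omega$ given its ranks is a uniform rearrangement of $\bar\omega$. Jensen's inequality and the independence of $|G|$ and $G/|G|$ give
$$\frac1{t!}\sum_\sigma|Q\bar\omega^\sigma|^{2p}\le\mathbb E|Q\omega|^{2p}=\frac{\mathbb E|QG|^{2p}}{\mathbb E|G|^{2p}}\le\prod_{j=0}^{p-1}\frac{d+2j}{t+2j}.$$
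Apply Markov's inequality with $p=\lfloor at/(2-2a)\rfloor$. The logarithm of the probability is at most
$$\sum_{j<p}\log\frac{d+2j}{a(t+2j)}\le\frac{at}2\left[\int_0^{1/(1-a)}\log\frac u{1+au}\,du+o(1)\right]=\frac t2\log(1-a)+o(at).$$
Here we used that the summand increases with $j$, and substituted $u=2j/(at)$.

(b) Let $\omega,\omega'$ be independent and uniform on the sphere. Their scalar product has density $c_t(1-u^2)^{(t-3)/2}$ with $c_t\sim\sqrt{t/2\pi}$. Integration over $[\sqrt a+4\delta,\sqrt a+5\delta]$ shows that the event $\omega\cdot\omega'\ge\sqrt a+4\delta$ has probability at least $(1-a)^{(1+o(1))t/2}$.

By rotation invariance, each of $\omega,\omega'$ is still uniform when conditioned on this event. So, with conditional probability at least $1/2$, both satisfy the first bound in (20). In that case each lies within $2\delta$ of the rearrangement of $z$ that is ordered like it, and these two rearrangements have scalar product at least $\sqrt a$. Without the conditioning they are independent and uniform, so their scalar product has the law of $z^\sigma\cdot z'$. ∎

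### 4.2 The spectral shift near a bulk energy

Let $B^\sigma$ be the matrix in (18) for $g'=g^\sigma$.

**Proposition 5.** *Assume (1) and the convention of Section 2.3. The following statements hold for all permutations, and also for permutations without fixed points.*

(a) *We have $\max_\sigma3\|B^\sigma\|_2^2/r\le(1+o(1))(K/r)^3$.*

(b) *If $b>0$ and $\theta b<1$, then $\mathbf P(3\|B^\sigma\|_2^2/r\ge b)\le e^{-s(\psi(b)+o(1))}$.*

(c) *Let $\xi\ne0$ be admissible with compact support, and suppose that $b=J(\xi)$ satisfies $\theta b<1$. There is a set of permutations, of probability at least $e^{-s(\psi(b)+o(1))}$, on which $\|B^\sigma-B_\xi\|_2^2=o(r)$ uniformly.*

*Proof.* First let $\sigma$ range over all permutations. Since $|g|^2/t\to1$, (17) and (18) give
$$\sqrt{3/r}\;B^\sigma=(1+o(1))\sqrt{t/s}\;Lz^\sigma+o(1),\tag{21}$$
in Hilbert–Schmidt norm and uniformly in $\sigma$. This proves (a).

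Put $a=bs/t$. Then $a\to\theta b<1$, $\delta^2=o(a)$ and $(1-a)^{t/2}=e^{-s(\psi(b)+o(1))}$. Part (b) follows from (21) and Lemma 4(a) with $Q=L$.

For (c), put $T=B_\xi/\|B_\xi\|_2$. The entries of $B_\xi$ are bounded and vanish for large $|x_n|$. By Lemma 1(b), $\|T\|=O(r^{-1/2})$, and $WT=T$ for large $N$. Lemma 3 provides a rearrangement $z'$ with $Lz'=T+o(1)$. Define
$$Qv=\big(v\cdot z',\ L(v-(v\cdot z')z')\big).$$
Then $\|Q\|\le\max(1,\|L\|)$ and $\|Q\|_2^2\le1+\|L\|_2^2$. For small fixed $\varepsilon>0$, the two parts of Lemma 4 show that the event
$$z^\sigma\cdot z'\ge\sqrt a,\qquad|Qz^\sigma|^2<(1+\varepsilon)a$$
has probability at least
$$e^{-s(\psi(b)+o(1))}-e^{-s(\psi(b+\varepsilon b)+o(1))}=e^{-s(\psi(b)+o(1))}.$$
On this event the first component of $Qz^\sigma$ is $\sqrt a\,(1+O(\varepsilon))$, and the second has norm at most $\sqrt{\varepsilon a}$. Hence $Lz^\sigma=\sqrt a\,(T+O(\sqrt\varepsilon)+o(1))$. On the other hand, $\sqrt{3/r}\,B_\xi=(\sqrt b+o(1))T$. Inserting this in (21) and letting $\varepsilon\to0$ sufficiently slowly proves (c).

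It remains to exclude fixed points. At least a third of all permutations have none, so (a) and (b) persist. For (c), we remove the fixed points of a given $\sigma$ as follows. If there are at least two, we join them into one cycle in increasing order of $z_\mu$. If there is exactly one, we compose $\sigma$ with a transposition that moves it.

In both cases (20) shows that $z^\sigma$ changes by at most $4\delta$, even in the $\ell^1$ norm. By (18), $\sqrt{3/r}\,B^\sigma$ changes by $O(\log N/\sqrt s)=o(1)$. Each resulting permutation has at most $t^2=e^{o(s)}$ preimages, so (c) persists too. ∎

We need one approximation. An admissible function stays admissible when it is multiplied by a number in $[0,1]$, or clipped to the range $[-(R-|x|)_+,(R-|x|)_+]$. Hence every $\xi$ with $0<J(\xi)<\infty$ is a limit of nonzero, compactly supported admissible functions with strictly smaller $J$. The function $0$ is a limit of such functions with $J\to0$.

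*Proof of Theorem 3.* For the upper bound we may assume $c>0$. Choose $b$ with $c<\psi(b)<\inf_F\psi(J)$. For large $N$, every $\sigma$ with $\xi^\sigma\in F$ has $3\|B^\sigma\|_2^2/r\ge b$, since otherwise Lemma 1(a) would produce a point of $F$ with $J\le b$. Now apply Proposition 5(b).

For the lower bound, choose a nonzero, compactly supported $\xi\in O$ with $\psi(J(\xi))<c$. By Lemma 1(b), all permutations in Proposition 5(c) have $\xi^\sigma\in O$ for large $N$. ∎

*Proof of Theorem 2.* By Proposition 5(a) and Lemma 1(a), the largest distance from a function $\xi^\sigma$ to $\{J\le1\}$ tends to zero. Conversely, this compact set has arbitrarily fine finite nets of compactly supported functions with $0<J<1$. Each of these is approached by some $\xi^\sigma$, because the set in Proposition 5(c) is not empty. ∎

*Proof of (4) and Theorem 1(b).* Fix $c>0$. By Lemma 1(a) and (2), uniformly in $\sigma$,
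$$\Delta^\sigma(E)\ge cr\quad\Longrightarrow\quad3\|B^\sigma\|_2^2/r\ge c^3-o(1).$$
Together with Proposition 5(b) and 5(a), this gives the upper bounds in (4) and in Theorem 1(b), respectively.

For the lower bounds take $\xi(x)=(c-x)\mathbf 1_{[-\varepsilon,c]}(x)$. This function is admissible and continuous at $0$, with $\xi(0)=c$ and $J(\xi)=(c+\varepsilon)^3$. By Lemma 1(b), the permutations in Proposition 5(c) have $\Delta^\sigma(E)/r\to c$. Choose $c=1+\varepsilon$ for (4), and $r=K$, $c=1-2\varepsilon$ for Theorem 1(b). Then let $\varepsilon\to0$.

The statement about the minimum follows from the symmetry $(H,E)\mapsto(-H,-E)$, since almost surely $E$ is not an eigenvalue of $H$ or of any $H^\sigma$. ∎

### 4.3 Small rank, and the whole spectrum

*Proof of Theorem 1(a).* It suffices to treat all permutations. Increasing $t$ then enlarges the family of matrices, so we may assume $t\ge N^{1/3}$. Take $r=M=1$ and $S=\ell$. By (16), Lemma 2 applies. The identity (18), with $s=t/K^3$, gives with high probability
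$$\max_\sigma\|B^\sigma\|_2^2\le C|g|^2/s\le C'K^3\to0.$$
By (7), a nonzero shift at $E$ requires $\min(1,\min_n|x_n|)\le\|B^\sigma\|_2$. The probability of this tends to zero by (R3), because a stationary point process almost surely has no point at the origin. ∎

*Proof of Theorem 1(c).* The lower bound is part (b) at $E=0$. For the upper bound, let $E$ run through the grid $N^{-1}\mathbb Z\cap[-2,2]$. At every grid point use the same parameters
$$\rho=\rho(0),\qquad r=K(0),\qquad M=2,\qquad S=r\ell,$$
so that $s=t$. Now $r$ is at least a positive power of $N$, and the density is largest at $0$. By (R2), w.o.p. every interval of length $y$ contains at most $ry+o(r)$ of the points $x_n$, uniformly in $E$ and $y$. It follows that $\operatorname{tr}W\le Cr\log N\le S$. It also follows that $|\gamma_{n_0+j}|$ and $|\gamma_{n_0+1-j}|$ are at least $j/r-o(1)$ for $j\le2r$, whenever these levels exist.

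By Lemma 2, a union bound over the grid, and (18), we have $3\|B^\sigma\|_2^2/r\le1+o(1)$ in probability, uniformly in $\sigma$ and $E$. By (7), a shift of modulus at least $cr$, with $1<c<2$, would require $3\|B^\sigma\|_2^2/r\ge c^3-o(1)$. Hence $|\Delta^\sigma|\le(1+o(1))r$ on the grid.

The function $\mathcal N_H$ changes by $o(r)$ between neighbouring grid points, and it is constant on each side of $[-2,2]$. Since $\mathcal N_{H^\sigma}$ is monotone, the bound extends to every $\lambda$. ∎

## 5 Conclusions

For permutations of $t\ge N^{1/2+\varepsilon}$ diagonal elements of a Gaussian matrix, the number $t$ in Weyl's rule can be replaced by $(1+o(1))(12t^2/\pi^2\beta^2N)^{1/3}$, and this is sharp. The proof is constructive. A nearly optimal permutation sorts the diagonal according to a weighted sum of the intensities of about $K$ eigenvectors next to $E$, with weights proportional to the distance each level has to travel.

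Theorem 2 answers other extremal questions as well. For $c=2^{-1/3}$, the profiles $c\operatorname{sgn}x-x$ and $-x$, both restricted to $[-c,c]$, have $J=1$. The first gathers about $4^{1/3}K$ levels within $o(K)$ spacings of $E$. The second clears a window of $4^{1/3}K$ spacings of all but $o(K)$ levels. Neither constant can be improved, because a jump of height $j$ and a slope $-1$ over a length $j$ each force $J\ge j^3/4$.

One reason for comparing the two processes in [3] was to detect the effect of conserving the first two traces. Theorem 4 shows both effects. Without conservation, the cheapest way to a large shift is a rigid translation of the spectrum, and the tail is Gaussian. Conservation of the first trace forbids this translation, and for $r\ll K$ equation (4) becomes
$$\log\mathbf P\big(\Delta^\sigma(E)\ge r\big)\sim-\frac{\beta^2r^3}{6\rho^2\tau}.$$
Conservation of the second trace confines the diagonal to a sphere, which ends the tail at $K$.

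The cubic tail bears on the analogy with single-file diffusion raised at the end of [3]. Derrida and Gerschenfeld [16, Eq. (53)] found the tail $\exp(-r^3/6\varrho^2v)$ for the current of independent walkers with a frozen initial state, density $\varrho$ and displacement variance $v$. They explained it by the same sum of squared distances that appears in (7). Single-file point particles carry the same current. Their formula coincides with ours, constant included, for $\varrho=N\rho$ and $v=t/\beta^2N^3$. This $v$ is half the variance computed in [3], the other half being frozen together with $H$. Current fluctuations for particles with logarithmic repulsion are studied in [17].

We have not determined the law of the largest shift when $t$ is of order $\sqrt N$, nor whether the cleared window can be made an exact gap. The proofs use the Haar distribution of the eigenvectors, and do not cover general Wigner matrices or quantum graphs.
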